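\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\GOE}{\mathrm{GOE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\real}{\mathbb{R}}

\begin{document}
\title{A Sixth-Root Law for Estimating the Overlap of Two Density Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{overlap} of two density matrices $R$ and $S$ is $\tau=\tr(RS)$. The trace of one positive semidefinite matrix can be estimated to constant relative error with a constant number of matrix-vector products, but this guarantee fails for a product of two. We determine what replaces it. We give a randomized algorithm that estimates $\tau$ to relative error $\epsilon$ with $O(\tau^{-1/6}/\epsilon)$ products with $R$ and $S$, or with $O(\kappa^{1/5}/\epsilon)$ products if one of them has condition number $\kappa$. Known estimators give the exponent $1/2$ in both cases. We then prove that, for constant $\epsilon$, both bounds are optimal up to logarithmic factors among all adaptive randomized algorithms.
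\end{abstract}

\section{Introduction}

Many quantities in quantum information are traces of matrices that are too large to form but can be applied to vectors. Kontopoulou, Dexter, Szpankowski, Grama and Drineas~\cite{KDSGD} estimate the von Neumann entropy $-\tr(R\ln R)$ in this way. Their polynomial methods achieve \textit{relative} error because the matrix given to the Gaussian trace estimator is positive semidefinite. They close by proposing the same approach for a function of two density matrices, the cross entropy $-\tr(S\ln R)$, treating $S\ln R$ as semidefinite too.

However, a product of two semidefinite matrices need not have a semidefinite quadratic form. Take $R=\mathrm{diag}(1-\delta,\delta)$ and $S=\psi\psi^T$ with $\psi=(\sqrt{1-\delta},\sqrt\delta)^T$. The cross entropy has order $\delta\ln(1/\delta)$, while one Gaussian probe has standard deviation of order $\sqrt\delta\ln(1/\delta)$. The number of probes must therefore grow as $\delta\to0$. This raises a question that has nothing to do with the logarithm: \textit{how many matrix-vector products are needed to estimate the trace of a product of two positive semidefinite matrices to relative error?}

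\subsection{Background}

A real density matrix is a symmetric positive semidefinite (PSD) matrix with unit trace. The overlap $\tau=\tr(RS)$ lies in $[0,1]$. For pure states it is the transition probability. In general, $-\ln\tau$ is the order-two R\'enyi analogue of the cross entropy, and relative error for $\tau$ means additive error for $-\ln\tau$.

An algorithm may choose vectors $v$, adaptively and at random, and receive $Rv$ or $Sv$. We count these products and assume exact arithmetic. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Trace estimators and random projections}

Our algorithm uses two published results.

\begin{lemma}[Hutch++~\cite{MMMW}]\label{lem:hutch}
For a PSD matrix $B$ and $0<\epsilon<1$, one can estimate $\tr B$ to within $\epsilon\tr B$, with probability at least $0.9$, using $O(1/\epsilon)$ products with $B$.
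\end{lemma}

\begin{lemma}[Nystr\"om approximation~\cite{FTU}]\label{lem:nys}
Let $R$ be PSD with $\tr R\le1$, let $k\ge2$, and let $\Pi\in\real^{n\times2k}$ be standard Gaussian. Then $\widehat R=R\Pi(\Pi^TR\Pi)^\dagger\Pi^TR$ satisfies $0\preceq\widehat R\preceq R$ and $\mathbb E\|R-\widehat R\|\le45/k$.
\end{lemma}

Indeed, Proposition 2.2 of~\cite{FTU} bounds this expectation by $(1+\frac{2k}{k-1})\lambda_{k+1}+\frac{4e^2k}{k^2-1}\sum_{j>k}\lambda_j$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $R$.

\subsection{Our contributions}

Our \textit{first} result (Theorem~\ref{thm:upper}) is an algorithm that uses $O(\tau_0^{-1/6}/\epsilon)$ products whenever $\tau\ge\tau_0$. It needs no assumption on either spectrum, and the bound contains neither the dimension nor any logarithm. If the eigenvalues of $R$ lie in $[\ell,u]$, as assumed in~\cite{KDSGD}, then $O(\kappa^{1/5}/\epsilon)$ products suffice for every $S$, where $\kappa=u/\ell$. The idea is to split each matrix exactly into a sum of squares and a small PSD remainder. Only the product of the two remainders lacks a semidefinite form.

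Our \textit{second} result (Theorem~\ref{thm:lower}) shows that the exponents $1/6$ and $1/5$ cannot be improved, already for $\epsilon=1/50$. In the hard instance, two nearly maximally mixed states are either independent or correlated, and each is hidden behind a random matrix with eigenvalues at many scales. The main step shows that an adaptive algorithm can filter out this random matrix in very few directions.

\subsection{Prior work}

The Gaussian trace estimator was analyzed in~\cite{AT}. Low-rank deflation improves its dependence on $\epsilon$~\cite{MMMW,PCK,ETW}, and~\cite{MNSUW} combines deflation with polynomial approximation for spectral sums of a single matrix.

For a general matrix $B$, Hutch++ has error $\epsilon\|B\|_*$ after $O(1/\epsilon)$ products~\cite{MMMW}. Since $\|RS\|_*\le\min\{\sqrt\tau,\sqrt\kappa\,\tau\}$, it solves our problem with $O(\min\{\tau^{-1/2},\kappa^{1/2}\}/\epsilon)$ products. This is the best earlier bound that we know. The closest work on products is by Mathur, Moka and Botev~\cite{MMB}, who reduce the variance by symmetrizing with a square root of one factor. We use the same symmetrization but avoid the square root, whose polynomial approximation has degree of order $\sqrt\kappa$.

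We know of no earlier lower bound for this problem that grows with $1/\tau$ or $\kappa$. We use the conditioning of Gaussian matrices under adaptive queries from~\cite{SER} (see also~\cite{BHSW}), and the idea of comparing Krylov moments through the Wishart--GOE approximation from~\cite{CDLLN}. The lower bounds of~\cite{CDLLN,DEM} simulate $q$ adaptive queries by a block Krylov method with $q$ starting vectors and depth $q$. That is too generous here, because $q$ probes of degree $q$ would divide the critical variance in our own algorithm by $q$. We therefore analyze adaptive algorithms directly.

\section{An approach via sums of squares}

\subsection{Algorithm and Main Theorem}

Let $\mathcal T_d$ be the Chebyshev polynomial of the first kind of even degree $d\ge2$. For $a>0$ put
\[
r_a(x)=\frac{a}{2d^2}\bigl(1-\mathcal T_d(1-2x/a)\bigr).
\]
Lemma~\ref{lem:sos} below provides real polynomials $p_{a,1},p_{a,2}$ of degree at most $d/2$ with
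\begin{equation}\label{eq:sos}
x=p_{a,1}(x)^2+p_{a,2}(x)^2+r_a(x).
\end{equation}
In Algorithm~\ref{alg}, the matrices $\widehat R,\widehat S$ are stored in factored form, and all other matrices are only applied to vectors.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE \textbf{INPUT}: $R$, $S$, a bound $u\ge\|R\|$, accuracy $\epsilon$, and an even integer $d$.
\STATE Set $m=\lceil1/\epsilon\rceil$, $k=dm$, $b=1000/k$ and $a=\min\{u,b\}$.
\STATE Compute $\widehat R,\widehat S$ as in Lemma~\ref{lem:nys}. Let $R_1=R-\widehat R$, $S_1=S-\widehat S$, $R_2=r_a(R_1)$, $S_2=r_b(S_1)$.
\STATE Let $\widehat t$ be the estimate from Lemma~\ref{lem:hutch}, with accuracy $\epsilon/2$, of the trace of
\[
B=\sum_{j=1}^2\bigl(p_{a,j}(R_1)\,S_1\,p_{a,j}(R_1)+p_{b,j}(S_1)\,R_2\,p_{b,j}(S_1)\bigr).
\]
\STATE Draw independent standard Gaussian vectors $g_1,\dots,g_m$.
\STATE \textbf{OUTPUT}: $\widehat\tau=\tr(\widehat RS)+\tr(R_1\widehat S)+\widehat t+\frac1m\sum_{j=1}^mg_j^TR_2S_2g_j$.
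\end{algorithmic}
\caption{Estimating the overlap.}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $R,S$ be PSD with trace at most one. Suppose that $\|R\|\le u$ and $\tau=\tr(RS)\ge\tau_0>0$, and let $0<\epsilon<1$. Let $d$ be the smallest even integer with
\[
d\ge21\min\bigl\{\tau_0^{-1/6},\,(u/\tau_0)^{1/5}\bigr\}.
\]
Then Algorithm~\ref{alg} uses $O(d/\epsilon)$ products, and $|\widehat\tau-\tau|\le\epsilon\tau$ with probability at least $0.7$.
\end{theorem}

The choice $u=1$ is always valid. If $R\succeq\ell I$ and $\tr S=1$, we may take $\tau_0=\ell$, which gives the bound $O(\kappa^{1/5}/\epsilon)$. The median of $O(\ln(1/\delta))$ independent runs fails with probability at most $\delta$.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:sos}
We have $0\le r_a\le a/d^2$ on $[0,a]$, and polynomials satisfying eqn.~\eqref{eq:sos} exist.
\end{lemma}
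\begin{proof}
The first claim holds because $|\mathcal T_d|\le1$ on $[-1,1]$. With $y=1-2x/a$,
\[
x-r_a(x)=\frac{a}{2d^2}\bigl(\mathcal T_d(y)-1-d^2(y-1)\bigr).
\]
This is nonnegative for $y\ge-1$, since $\mathcal T_d(1)=1$, $\mathcal T_d'\le d^2$ on $[-1,1]$ and $\mathcal T_d'\ge d^2$ on $[1,\infty)$. It is nonnegative for $y\le-1$, since $d$ is even and so $\mathcal T_d(y)\ge1$. A polynomial of degree $d$ that is nonnegative on $\real$ equals $|p|^2$ there, for a complex polynomial $p$ of degree $d/2$. Take the real and imaginary parts of $p$.
\end{proof}

Apply eqn.~\eqref{eq:sos} first to $R_1$ and then to $S_1$. By cyclicity of the trace,
\begin{equation}\label{eq:split}
\tau=\tr(\widehat RS)+\tr(R_1\widehat S)+\tr B+\tr(R_2S_2).
\end{equation}
By Lemma~\ref{lem:nys} and Markov's inequality, $0\preceq R_1\preceq aI$ and $0\preceq S_1\preceq bI$ with probability at least $0.91$. Condition on such $R_1,S_1$. Then $0\preceq R_2\preceq(a/d^2)I$, $0\preceq S_2\preceq(b/d^2)I$, and $B$ is PSD. Every term in eqn.~\eqref{eq:split} is thus nonnegative, and hence at most $\tau$.

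The first two terms are computed exactly. The third is estimated to within $\epsilon\tau/2$ with probability at least $0.9$. The estimate of the fourth is unbiased, with variance at most
\[
\frac2m\tr(R_2^2S_2^2)\le\frac2m\|R_2\|\|S_2\|\tr(R_2S_2)\le\frac{2ab\,\tau}{md^4}
\le2\tau\min\Bigl\{\frac{10^6}{m^3d^6},\frac{10^3u}{m^2d^5}\Bigr\}\le\frac{\epsilon^2\tau^2}{40}.
\]
So its error exceeds $\epsilon\tau/2$ with probability at most $0.1$. The failure probabilities sum to less than $0.3$.

The Nystr\"om approximations and the two exact traces take $O(k)$ products. Each of the $O(m)$ applications of $B$ or $R_2S_2$ takes $O(d)$ products. The total is $O(d/\epsilon)$. \qed

\subsection{The Hermitian case}

Replace a Hermitian matrix $X+iY$ by $\frac12\left(\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right)$. This preserves the trace and semidefiniteness, and it halves norms and overlaps. Each real product costs one complex product. Hence the bounds of Theorem~\ref{thm:upper} also hold for complex density matrices.

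\section{A matching lower bound}

\subsection{Construction and Main Theorem}

For a large integer $q$, set
\[
L=\lceil\ln q\rceil,\qquad K=L^2,\qquad N=q^6L^{50},\qquad\mu=qL^{10},\qquad\sigma^2=\mu^2/N.
\]
A $\GOE(r)$ matrix is symmetric of order $r$, with independent centered Gaussian entries of variance $1/r$ above the diagonal and $2/r$ on it. Let $\Lambda$ be block diagonal with the following blocks.
\begin{itemize}
\item The \textit{top} blocks are $2^{-k-2}(W_k+3I)$ for $0\le k\le\lceil\log_2q\rceil$, with independent $W_k\sim\GOE(2^kqL)$.
\item The \textit{middle} block $D$ is diagonal. Let $x_j,w_j$ be the nodes and weights of the $q$-point Gauss--Legendre rule on $[0,1/q]$. The entry $x_j$ is repeated $m_j=qL+\lceil qw_j/x_j^2\rceil$ times.
\item The \textit{bottom} block $E$ is diagonal. Each node $y_j$ of the $2K$-point Gauss--Legendre rule on $[0,q^{-2}/2]$ is repeated $m_0=q^3L^7$ times.
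\end{itemize}
By Lemma~\ref{lem:gauss} in the Appendix, $\Lambda$ has order $O(q^4L)$ and $\mathbb E\tr\Lambda=O(qL^9)=o(\mu)$.

Let $\Lambda_1,\Lambda_2$ be independent copies of $\Lambda$, and let $G_1,G_2$ be independent standard Gaussian matrices with $N$ rows. Independently of these, let $U_1,U_2$ be jointly Gaussian $\GOE(N)$ matrices in which corresponding entries have correlation $\rho\in\{0,1/2\}$ and different positions $(j\le j')$ are independent. Define
\[
A_i=G_i\Lambda_iG_i^T+\mu(U_i+3I),\qquad i=1,2.
\]
The hard density matrices are $A_1$ and $A_2$, padded and rescaled to have unit trace.

\begin{theorem}\label{thm:lower}
Let $q$ be sufficiently large and let $n=N+4q$. For every adaptive randomized algorithm that uses at most $q$ products, there are $n\times n$ density matrices $R,S$, with all eigenvalues in $[1/(7n),1/q]$, on which the algorithm achieves $|\widehat\tau-\tau|\le\tau/50$ with probability less than $2/3$.
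\end{theorem}

Such matrices have $\tau\ge1/(7n)$ and $\kappa\le7n/q$. Thus relative error $1/50$ requires
\[
\Omega\bigl(\tau_0^{-1/6}/\ln^9(1/\tau_0)\bigr)\qquad\text{and}\qquad\Omega\bigl(\kappa^{1/5}/\ln^{10}\kappa\bigr)
\]
products in the two settings of Theorem~\ref{thm:upper}. The second bound holds even when both matrices have condition number at most $\kappa$.

The three kinds of blocks have separate roles. The top blocks limit the growth of the polynomials that an algorithm can apply. The middle block then survives filtering in all but a few directions. The bottom block supplies noise that hides the entries of $U_i$ on the queried subspace.

\subsection{Proof of Theorem~\ref{thm:lower}}

``With high probability'' (w.h.p.) means with probability $1-o(1)$ as $q\to\infty$, uniformly over algorithms. We use the standard tail bounds for the extreme singular values of Gaussian matrices~\cite{DS}. In particular, w.h.p.\ $\|W_k\|,\|U_i\|\le5/2$ and $\|G_i\|\le2\sqrt N$ for all $k,i$, so that $0\preceq\Lambda_i\preceq2I$. We also use the following consequence of rotation invariance~\cite{SER}. After adaptive products with a GOE matrix, its compression to the orthogonal complement of the queries still has independent Gaussian entries with the original variances.

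We first show that $q$ products with each of $A_1,A_2$ cannot reveal $\rho$. We may assume that the algorithm is deterministic, and that it applies both matrices to orthonormal vectors $v_1,\dots,v_q$.

\subsubsection*{A sequential description}

Let $a_{i,t}=(A_i-3\mu I)v_t$ and $z_{i,t}=G_i^Tv_t$. The algorithm sees only the $a_{i,t}$. Put
\[
X_t=[a_{1,1},\dots,a_{1,t},a_{2,1},\dots,a_{2,t}],\qquad Z_{i,t}=[z_{i,1},\dots,z_{i,t}],\qquad\Gamma_\rho=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},
\]
\[
H_t=\mathrm{diag}(\Lambda_1Z_{1,t},\Lambda_2Z_{2,t}),\qquad\Sigma_t^\rho=H_t^TH_t+\sigma^2\Gamma_\rho\otimes I_t.
\]
Let the columns of $P_t$ be an orthonormal basis of the complement of $v_1,\dots,v_t$.

\begin{lemma}\label{lem:seq}
Given $\Lambda_1,\Lambda_2$, the vectors $z_{i,t},a_{i,t}$ can be generated by the following steps for $t=0,\dots,q-1$. Here $v=v_{t+1}$, and all draws are fresh.
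\begin{enumerate}
\item[(a)] Draw a standard Gaussian $\xi=(\xi_{1,t+1},\xi_{2,t+1})$ and $\zeta\sim\NN(0,\sigma^2\Gamma_\rho\otimes I_t)$. Set
\[
\alpha=(\alpha_1,\alpha_2)=(\Sigma_t^\rho)^{-1}(X_t^Tv-H_t^T\xi-\zeta),\qquad z_{i,t+1}=\xi_{i,t+1}+\Lambda_iZ_{i,t}\alpha_i.
\]
\item[(b)] Draw $\zeta'\sim\NN(0,2\sigma^2\Gamma_\rho)$. Set $v^Ta_{i,t+1}=z_{i,t+1}^T\Lambda_iz_{i,t+1}+\zeta_i'$, and $v_j^Ta_{i,t+1}=v^Ta_{i,j}$ for $j\le t$.
\item[(c)] Independently for each row of $P_{t+1}^TX_{t+1}$, draw its two new entries from $\NN(0,\Sigma_{t+1}^\rho)$ conditioned on its $2t$ old entries.
\end{enumerate}
\end{lemma}
\begin{proof}
We show by induction that, given $X_t,Z_{1,t},Z_{2,t}$, the following holds. The rows of $P_t^T[G_1,G_2]$ are independent. Each is distributed as a standard Gaussian $g$ conditioned on $H_t^Tg+\zeta$ being the corresponding row of $P_t^TX_t$, with independent noise $\zeta$ as in (a). The matrices $P_t^TU_iP_t$ are independent of these rows and retain their original entry distribution.

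This description does not depend on the basis $P_t$, because the rows have a common covariance and their means are a common linear function of the rows of $P_t^TX_t$. So take $v$ as the first basis vector. Step (a) is the usual formula for sampling the first row from its conditional Gaussian law. Step (b) reveals $v^TU_iv$ and uses symmetry. For every other row $g$, the new answers reveal the two new entries of $H_{t+1}^Tg$, plus fresh $\NN(0,\sigma^2\Gamma_\rho)$ noise from $\mu U_1,\mu U_2$. This gives (c) and restores the induction hypothesis.
\end{proof}

Let $\Xi_i=[\xi_{i,1},\dots,\xi_{i,q}]$, which we may draw in advance. Let $T_i$ be the strictly upper triangular $q\times q$ matrix whose column $t+1$ is $\alpha_i$, padded with zeros. Then
\begin{equation}\label{eq:Z}
Z_i:=Z_{i,q}=\Xi_i+\Lambda_iZ_iT_i=\sum_{k\ge0}\Lambda_i^k\Xi_iT_i^k,
\end{equation}
and $\|Z_i\|\le2\sqrt N$ w.h.p. A superscript $D$ or $E$ will select the rows in that block.

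\subsubsection*{Few directions can be filtered}

\begin{lemma}\label{lem:filter}
W.h.p., for $i=1,2$ and all $k\ge0$,
\[
\|T_i^k\|\le q^{C+2k}\qquad\text{and}\qquad\tr\Bigl[\bigl((DZ_i^D)^TDZ_i^D\bigr)^{-1}\Bigr]\le CqL^2.
\]
\end{lemma}
\begin{proof}
Drop the index $i$. Let $F(x)=(I-xT)^{-1}$, a matrix polynomial of degree less than $q$. Write $\|\wedge^jF\|$ for the product of the $j$ largest singular values of $F$. We first show that w.h.p.
\begin{equation}\label{eq:growth}
\ln\|\wedge^jF(x)\|\le CjL+Cq\sqrt x\qquad(0\le x\le1,\ 1\le j\le q).
\end{equation}

\textit{The range $x\ge1/q$.} Fix a top block, with $W=W_k$ of order $r=2^kqL$, and put $\theta=\sqrt{q/r}$. In this part of the proof, $\xi_t,z_t,\Xi,Z$ denote their rows in that block. Condition on all randomness other than $W$. Define
\[
\VV_t=\mathrm{span}(z_1,\dots,z_t),\qquad\EE_t=\mathrm{span}(\xi_1,\dots,\xi_q,Wz_1,\dots,Wz_t),\qquad\FF_t=\EE_t\cap\VV_t^\perp.
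\]
The vector $z_{t+1}$ lies in $\EE_t$ and is determined by $Wz_1,\dots,Wz_t$, so the $z_t$ are adaptive queries to $W$. Inductively, the listed generators of $\EE_t$ are independent. Then $z_{t+1}\notin\VV_t$, since its coefficient on $\xi_{t+1}$ is one. Let $v\in\FF_t$ be a unit vector spanning $\VV_{t+1}\cap\VV_t^\perp$. With $\Pi$ denoting orthogonal projection, write
\[
Wv=\Pi_{\VV_t}Wv+g+\beta w,\qquad g\in\FF_t,\quad w\perp\EE_t,\quad\|w\|=1,\quad\beta\ge0.
\]
Given the past, $g$ is centered Gaussian with covariance $(I+vv^T)/r$ on the $q$-dimensional space $\FF_t$, and $r\beta^2\sim\chi^2_{r-q-t}$. So $\beta>0$, which continues the induction. Moreover, w.h.p.\ $\|g\|+|\beta-1|\le C\theta$ for all steps and all top blocks.

Fix $y\in[-1,1]$ and let $x=2^{-k-2}(y+3)$. For $e\in\real^q$, let $\phi_t\in\EE_t$ be the vector with
\[
\Xi^T\phi_t=e,\qquad\langle\phi_t,Wz\rangle=y\langle\phi_t,z\rangle\quad\text{for all }z\in\VV_t.
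\]
By eqn.~\eqref{eq:Z}, $Z^T\phi_q=F(x)^Te$. We follow the state
\[
(f,b,o)=\bigl(\Pi_{\FF_t}\phi_t,\ \Pi_{\FF_t}W\Pi_{\VV_t}\phi_t,\ \Pi_{\VV_t}\phi_t\bigr).
\]
Write $f=f_vv+f_\perp$ and $b=b_vv+b_\perp$. The vector $\phi_{t+1}-\phi_t$ is a multiple of $w$, fixed by the condition for $z=v$. Hence one step is the linear map
\[
f'=f_\perp+\frac{yf_v-b_v-\langle g,f\rangle}{\beta}\,w,\qquad b'=b_\perp+f_v(g_\perp+\beta w),\qquad o'=o+f_vv.
\]
Give $\FF_t\oplus\FF_t\oplus\VV_t$ the squared norm $\|f\|^2-y\langle f,b\rangle+\|b\|^2+\theta^2\|o\|^2$, which is positive definite for $|y|\le1$. The map
\[
(f,b,o)\mapsto\bigl(f_\perp+(yf_v-b_v)w,\ b_\perp+f_vw,\ o\bigr)
\]
is an isometry for these norms. The actual step differs from it by a map of rank at most two and norm $O(\theta)$. So at most two singular values of a step exceed one, and these are $1+O(\theta)$. Every exterior power of the product of all $q$ steps therefore has norm at most $\exp(Cq\theta)$.

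The initial state $(\Xi(\Xi^T\Xi)^{-1}e,0,0)$ has norm at most $\|e\|$ w.h.p., and $F(x)^Te=Z^To$ in the final state. Thus
\[
\|\wedge^jF(x)\|\le(\|Z\|/\theta)^j\exp(Cq\theta).
\]
We have $1/q\le\theta\le\sqrt{2x}$, and the values of $x$ cover $[1/q,1]$ as $k$ and $y$ vary. This proves eqn.~\eqref{eq:growth} in that range.

\textit{The range $x\le1/q$.} The $m_j$ rows of $\Xi$ belonging to the node $x_j$ have least singular value at least $\sqrt{m_j}/2$, w.h.p.\ for all $j$. By eqn.~\eqref{eq:Z} and exactness of the quadrature, every $e\in\real^q$ satisfies
\begin{equation}\label{eq:middle}
\|DZ^De\|^2\ge\frac14\sum_jm_jx_j^2\|F(x_j)e\|^2\ge\frac q4\int_0^{1/q}\|F(x)e\|^2\,dx.
\end{equation}
By Lemma~\ref{lem:gauss}, $\|F(x)\|\le q^C$ on $[0,1/q]$. This completes the proof of eqn.~\eqref{eq:growth}.

\textit{The two conclusions.} Apply Lemma~\ref{lem:pot} with $\eta=q^{-2}$ to each entry of $F$. With eqn.~\eqref{eq:growth} for $j=1$, it gives $\|F(z)\|\le q^C$ for complex $|z|\le q^{-2}$. Cauchy's estimate now bounds the Taylor coefficients $T^k$ as claimed.

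Next, let $s_j$ be the $j$-th smallest singular value of $DZ^D$. Let $[O,O']$ be an orthogonal matrix such that $O$ holds the right singular vectors for $s_1,\dots,s_j$. Since $\det(I-xT)=1$, Jacobi's identity for complementary minors gives
\[
p(x):=\det\bigl(O^TF(x)O\bigr)=\det\bigl(O'^T(I-xT)O'\bigr).
\]
So $p(0)=1$, and $p$ has degree at most $q$ \textit{whatever the value of $j$}. Put $h(x)=\|F(x)O\|_F^2/j$. Then $|p|\le\|\wedge^jF\|$ and $|p|\le h^{j/2}$, and eqn.~\eqref{eq:middle} gives $\int_0^{1/q}h\le4s_j^2/q$.

Apply Lemma~\ref{lem:pot} to $p$ with $\eta=L^{-2}\min\{1/q,\,j^2/q^2\}$, using eqn.~\eqref{eq:growth} on $[1/q,1]$. Its density $\omega$ satisfies $\int_{1/q}^1\omega\le C/L$ and $q\int_0^1\sqrt x\,\omega\le Cj$. Therefore
\[
0=\ln|p(0)|\le\frac j2\int_0^{1/q}\omega\ln h+Cj.
\]
Let $\gamma=\int_0^{1/q}\omega\in[1/2,1]$. By Jensen's inequality and the last bound in Lemma~\ref{lem:pot},
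\[
-C\le\int_0^{1/q}\omega\ln\frac{h}{\eta\omega}+\int_0^{1/q}\omega\ln(\eta\omega)\le\gamma\ln\frac{4s_j^2}{q\eta\gamma}+C.
\]
Hence $s_j^{-2}\le C/(q\eta)\le CL^2(1+q/j^2)$. Summing over $j\le q$ finishes the proof.
\end{proof}

Since $\Sigma_q^0$ dominates the contribution of the middle blocks, Lemma~\ref{lem:filter} and eigenvalue interlacing give, w.h.p.,
\begin{equation}\label{eq:Theta}
\tr\bigl[(\Sigma_t^0)^{-1}\bigr]\le\Theta:=CqL^2\qquad(t\le q).
\end{equation}

\begin{lemma}\label{lem:null}
If $\rho=0$, then w.h.p.\ $X_t^TP_tP_t^TX_t\preceq4N\Sigma_t^0$ for all $t$, and $\|T_1\|_F^2+\|T_2\|_F^2\le CNL^2\Theta$.
\end{lemma}
\begin{proof}
The matrix $\Sigma_t^0$ has two diagonal blocks. Write them as $\Psi_{i,t}\Psi_{i,t}^T$, with lower triangular Cholesky factors. Each $\Psi_{i,t}$ is a leading submatrix of $\Psi_{i,q}$. Step (c) can be implemented by appending a fresh standard Gaussian column to a matrix $Y_{i,t}\in\real^{N\times t}$, so that at all times
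\[
P_t^T[a_{i,1},\dots,a_{i,t}]=P_t^TY_{i,t}\Psi_{i,t}^T.
\]
W.h.p.\ $\|[Y_{1,q},Y_{2,q}]\|\le2\sqrt N$, which proves the first claim.

Block $i$ of $(\Sigma_t^0)^{-1}X_t^Tv_{t+1}$ is $\Psi_{i,t}^{-T}Y_{i,t}^Tv_{t+1}$. Padded with zeros, this is column $t+1$ of $\Psi_{i,q}^{-T}J_i$, where $J_i$ is the strictly upper triangular part of $Y_{i,q}^T[v_1,\dots,v_q]$. Splitting the triangle dyadically into $\lceil\log_2q\rceil$ families of blocks with disjoint rows and columns gives $\|J_i\|\le CL\sqrt N$. By eqn.~\eqref{eq:Theta}, $\|\Psi_{i,q}^{-T}J_i\|_F^2\le CNL^2\Theta$.

For the remaining part of $\alpha$, note that $H_t^T\xi+\zeta\sim\NN(0,\Sigma_t^0)$ given the earlier steps. So $\sum_t\|(\Sigma_t^0)^{-1/2}(H_t^T\xi+\zeta)\|^2$ has mean at most $q^2$, and is at most $N$ w.h.p. This part has total squared norm at most $N\Theta$.
\end{proof}

\subsubsection*{The correlation cannot be detected}

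The \textit{record} of a run consists of $X_q$, the $\Lambda_i$, the $T_i$, and the top and middle rows of the $\Xi_i$. It determines the algorithm's output and, by eqn.~\eqref{eq:Z}, the top and middle rows of the $Z_i$.

\begin{lemma}\label{lem:tv}
The laws of the record for $\rho=0$ and $\rho=1/2$ are at total variation distance $o(1)$.
\end{lemma}
\begin{proof}
Let $\mathsf P_\rho$ be the process of Lemma~\ref{lem:seq}. We define a truncated process $\mathsf P'_\rho$ and a smoothed process $\mathsf P''_\rho$, and show from left to right that
\begin{equation}\label{eq:chain}
\mathsf P_0\approx\mathsf P_0'\approx\mathsf P_0''\approx\mathsf P_{1/2}''\approx\mathsf P_{1/2}'\approx\mathsf P_{1/2}.
\end{equation}
Here $\approx$ means that the records are at distance $o(1)$. Call a record \textit{good} if it satisfies Lemma~\ref{lem:filter} and the second bound of Lemma~\ref{lem:null}, and if $X_q$, the $\Lambda_i$, and the top and middle rows of the $\Xi_i$ and $Z_i$ have norm at most $q^C$. The record is good w.h.p.\ under $\mathsf P_0$, and each link of eqn.~\eqref{eq:chain} passes this property on. We will use Lemma~\ref{lem:chain} together with the standard bound
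\begin{equation}\label{eq:KL}
\KL\bigl(\NN(\nu_1,Q_1)\,\|\,\NN(\nu_2,Q_2)\bigr)\le\|Q_2^{-1/2}(\nu_1-\nu_2)\|^2+\|Q_2^{-1/2}(Q_1-Q_2)Q_2^{-1/2}\|_F^2,
\end{equation}
which is valid when the last norm is at most $1/2$.

\textit{Truncation.} The process $\mathsf P'_\rho$ generates $\alpha$ and the answers by (a)--(c), but defines the bottom rows of $Z_i$ to be $\sum_{k<K}E^k\Xi_i^ET_i^k$. In both $\mathsf P_\rho$ and $\mathsf P_\rho'$ we have $\|\Xi_i^E\|\le q^C$ w.h.p. Since $\|E\|\le q^{-2}/2$, on a good record the two versions of $Z_i$ have norm at most $q^C$ and differ by at most $q^C2^{-K}$.

Given the $\Lambda_i$ and $\Xi_i$, each of (a)--(c) draws a Gaussian vector of dimension at most $2N$. Its covariance has eigenvalues in $[q^{-C},q^C]$, because $\Sigma_t^\rho\succeq(\sigma^2/2)I$. For the same reason, the means and covariances in the two processes differ by at most $q^C2^{-K}$. The conditional divergences, in either direction, therefore sum to at most $q^C2^{-K}=o(1)$. This gives the first and last links.

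\textit{Smoothing.} The truncated process uses $\Xi_i^E$ only through the moments
\[
M_k=(\Xi_i^E)^TE^k\Xi_i^E=\sum_{j=1}^{2K}y_j^kB_j,\qquad1\le k\le2K,
\]
where the $B_j$ are independent $q\times q$ Wishart matrices with $m_0$ degrees of freedom. Indeed, the bottom contributions to $H_t^T\xi$, to $z^T\Lambda z$ and to $H_t^TH_t$ are, respectively, entries of
\begin{equation}\label{eq:moments}
\sum_{k<K}(T_i^k)^TM_{k+1},\qquad\sum_{k,l<K}(T_i^k)^TM_{k+l+1}T_i^l,\qquad\sum_{k,l<K}(T_i^k)^TM_{k+l+2}T_i^l.
\end{equation}
A Wishart matrix of order $r$ with $m$ degrees of freedom is at distance $o(1)$ from $mI+\sqrt{mr}\,\GOE(r)$ when $r^3/m\to0$ (\cite[Theorem 4]{BDER}; see also~\cite{JL}). Our $4K$ matrices $B_j$, for $i=1,2$, are distributed as the diagonal blocks of one Wishart matrix of order $4Kq$, and $(4Kq)^3/m_0=64/L$.

Define $\mathsf P''_\rho$ by replacing them with independent copies of $m_0I+\sqrt{m_0q}\,\GOE(q)$. This process aborts if a block matrix $[M_{k+l+2}]_{k,l<K}$ fails to be PSD, which has probability $o(1)$. The second and fourth links follow.

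Now split the vector $(y_j)_j$ into its projection on the span of the vectors $(y_j^k)_j$, $2\le k\le2K$, and a residual. The residual has the form $(y_jp(y_j))_j$, with $p(0)=1$ and $\deg p<2K$. In $\mathsf P''_\rho$ this yields
\[
M_1=\overline M_1+\sqrt{sq}\,\GOE(q),\qquad s=m_0\sum_jy_j^2p(y_j)^2,
\]
where $\overline M_1$ is a function of $M_2,\dots,M_{2K}$ and the GOE term is independent of them. Apply Lemma~\ref{lem:gauss} with $a=q^{-2}/2$ and $h=2K$, and note that every weight is at most $a$. We get
\[
s\ge\frac{m_0a^2}{4h^6}\ge\frac{c}{qL^5}\ge\sigma^2.
\]
By eqn.~\eqref{eq:moments}, each entry of $M_1$ on or above the diagonal is used exactly once, and additively. Entry $(j,t+1)$ with $j\le t$ is used in step (a), and entry $(t+1,t+1)$ in step (b). So we may replace $M_1$ by $\overline M_1$, provided that we replace $\sigma^2\Gamma_\rho$ by $\sigma^2\Gamma_\rho+sI_2$ in the laws of $\zeta$ and $\zeta'$.

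\textit{The middle link.} Condition on the $\Lambda_i$, the top and middle rows of the $\Xi_i$, and the moments $M_2,\dots,M_{2K}$. Their law does not depend on $\rho$. Put $\rho=1/2$. We bound the conditional divergences along a run of $\mathsf P_0''$. Eqn.~\eqref{eq:Theta} holds w.h.p.\ in this process, because the record is good. So does the first claim of Lemma~\ref{lem:null}, whose proof used only step (c).

In step (a), let $\nu=X_t^Tv-H_t^T\xi$, computed with $\overline M_1$. Let $\Delta=(\Sigma_t^\rho-\Sigma_t^0)(\Sigma_t^0)^{-1}$, so that $\|\Delta\|_F\le\sigma^2\Theta$. The laws of $\Sigma_t^\rho\alpha$ in the two processes are
\[
\NN\bigl((I+\Delta)\nu,\ (\sigma^2+s)(I+\Delta)(I+\Delta)^T\bigr)\qquad\text{and}\qquad\NN\bigl(\nu,\ (\sigma^2\Gamma_\rho+sI_2)\otimes I_t\bigr).
\]
Along the run, $\|\Delta\nu\|\le\sigma^2\|(\Sigma_t^0)^{-1}\nu\|\le\sigma^2(\|\alpha\|+\Theta\|\zeta\|)$. W.h.p.\ $\sum_t\|\alpha\|^2\le CNL^2\Theta$ and $\sum_t\|\zeta\|^2\le Cq^2s$. Each step (b) contributes at most $C\sigma^4/s^2$. By eqn.~\eqref{eq:KL}, all steps (a) and (b) together contribute at most
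\[
C\sigma^4\Bigl(\frac{NL^2\Theta}{s}+q^2\Theta^2+\frac{q^2}{s^2}\Bigr)=O(1/L).
\]

For step (c), put $\delta_t=\KL(\NN(0,\Sigma_t^0)\,\|\,\NN(0,\Sigma_t^\rho))$. A row with old entries $x$ contributes $\gamma+x^TQx$, for some $\gamma\ge0$ and $Q\succeq0$ common to all rows. The chain rule gives $\gamma+\tr(Q\Sigma_t^0)=\delta_{t+1}-\delta_t$. By the first claim of Lemma~\ref{lem:null}, the sum over all rows is at most $4N(\delta_{t+1}-\delta_t)$. These bounds telescope. Since $\Sigma_q^\rho\succeq\Sigma_q^0/2$, eqn.~\eqref{eq:KL} bounds the total by
\[
4N\delta_q\le CN\sigma^4\Theta^2=O(L^{-6}).
\]
Lemma~\ref{lem:chain} now gives the middle link.
\end{proof}

\subsubsection*{Passing to density matrices}

Dividing $A_i$ by its trace could leak information, so we correct the trace inside an additional block. Let $t_0=\mathbb E\tr A_i=(3+o(1))\mu N$. The standard deviation of $\tr A_i$ is $O(N)$, because $\tr\Lambda$ and $\tr U_i$ have variance $O(1)$ and $\mathbb E\|\Lambda\|_F^2\le N$. Hence $\lambda_i=(t_0-\tr A_i)/(NL)$ tends to zero in probability.

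Given $A_1,A_2$, let $W_1',W_2'$ be independent $\GOE(2q)$ matrices conditioned on $\tr W_i'=\lambda_i$. Equivalently, $W'_i$ is the traceless part of a GOE matrix plus $(\lambda_i/2q)I$. Put $A_i'=NL(W_i'+3I)$ and $t_1=t_0+6qNL+6q\mu=(3+o(1))\mu N$. Define
\[
R=\frac1{t_1}\,\mathrm{diag}(A_1,\ A_1',\ 3\mu I_{2q}),\qquad S=\frac1{t_1}\,\mathrm{diag}(A_2,\ 3\mu I_{2q},\ A_2').
\]
Both have trace exactly one. W.h.p.\ all blocks have eigenvalues in $[\mu/2,CNL]$, so those of $R$ and $S$ lie in $[1/(7n),1/q]$.

We next compute the overlap. In probability, $\tr[(U_1+3I)(U_2+3I)]=(9+\rho+o(1))N$. Given PSD $\Lambda_i$, the matrices $G_i\Lambda_iG_i^T$ are independent and PSD with mean $(\tr\Lambda_i)I$, and $\tr\Lambda_i=o(\mu)$ w.h.p. By Markov's inequality, the terms of $\tr(A_1A_2)$ that involve them are $o(\mu^2N)$ w.h.p. The same holds for $3\mu\tr A_i'$. Thus w.h.p.
\[
\tr(RS)=\bigl(1+\rho/9+o(1)\bigr)/N.
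\]
Suppose that an algorithm violates Theorem~\ref{thm:lower}. Since $1.02<1.03<0.98\cdot19/18$, the probabilities that it outputs more than $1.03/N$ under $\rho=0$ and under $\rho=1/2$ differ by at least $1/3-o(1)$.

Finally, we remove the dependence of $W_i'$ on $A_i$. The answers to $q$ adaptive orthonormal queries to a $\GOE(r)$ matrix, $r=2q$, are generated by independent Gaussian entries, $q$ of them diagonal. The trace is the sum of these $q$ entries and an independent $\NN(0,1)$ variable. Conditioning on the trace being $\lambda$ affects only these entries, and gives them the law $\NN\bigl(\frac\lambda r\mathbf 1,\frac2r(I-\frac1r\mathbf{1}\mathbf{1}^T)\bigr)$. Its divergence from the case $\lambda=0$ is $\lambda^2/4$.

So replacing $\lambda_1$ and $\lambda_2$ by zero changes the law of the output by $o(1)$. After this replacement, the algorithm can be simulated with private randomness and $q$ products with each of $A_1,A_2$. This contradicts Lemma~\ref{lem:tv}. \qed

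\section{Conclusions and open problems}

Up to logarithmic factors, estimating an overlap $\tau$ to a small constant relative error costs $\tau^{-1/6}$ matrix-vector products in the worst case, or $\kappa^{1/5}$ under a bound on the condition number. Our analysis is in exact arithmetic, and we have not studied numerical stability or optimized the constants.

Several questions remain. We do not know the optimal joint dependence on $\tau$ and $\epsilon$, or whether the logarithms in Theorem~\ref{thm:lower} can be removed. Our hard instances have dimension about $1/\tau$, and it would be interesting to find the complexity in smaller dimensions. It is also open whether the exponents change when only a large constant approximation factor is required.

\appendix
\section{Two polynomial inequalities}

The lemmas in the appendices are standard. We prove them in the form that we need.

\begin{lemma}\label{lem:gauss}
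The nodes and weights of the $h$-point Gauss--Legendre rule on $[0,a]$, which is exact in degree less than $2h$, satisfy $x_j\ge a/(2h^2)$ and $\sum_jw_j/x_j\le2+4\ln h$. Every scalar or vector polynomial $p$ of degree less than $h$ satisfies $\max_{[0,a]}\|p\|^2\le(h^2/a)\int_0^a\|p\|^2$.
\end{lemma}
\begin{proof}
The nodes are the zeros of the Legendre polynomial $P$ of degree $h$ on $[0,a]$, normalized by $P(0)=1$. On that interval $|P|\le1$, so $|P'|\le2h^2/a$ by the Markov brothers' inequality. This bounds the nodes. By exactness,
\[
\sum_j\frac{w_j}{x_j}=\int_0^a\frac{1-P(x)}x\,dx\le\int_0^a\min\Bigl\{\frac2x,\frac{2h^2}a\Bigr\}dx=2+4\ln h.
\]
For the last claim, expand $p$ in orthonormal Legendre polynomials and apply Cauchy--Schwarz. The square of the $k$-th such polynomial is at most $(2k+1)/a$.
\end{proof}

\begin{lemma}\label{lem:pot}
For $0<\eta\le1/2$, consider the probability density
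\[
\omega(x)=\frac{\sqrt{\eta(1+\eta)}}{\pi(x+\eta)\sqrt{x(1-x)}}\qquad(0<x<1).
\]
Every polynomial $p$ of degree at most $q$ satisfies
\[
\max_{|z|\le\eta}\ln|p(z)|\le\int_0^1\omega\ln|p|+2q\sqrt\eta.
\]
Moreover, for $0<\delta\le1/2$,
\[
\int_0^1\sqrt x\,\omega\le C\sqrt\eta\ln(1/\eta),\qquad\int_\delta^1\omega\le C\sqrt{\eta/\delta},\qquad\int_0^\delta\omega\ln(\eta\omega)\le C.
\]
\end{lemma}
\begin{proof}
The density $\omega$ is the harmonic measure at $-\eta$ of the complement of $[0,1]$ in the Riemann sphere. The Green function $\mathcal G$ of this domain, with pole at infinity, satisfies $\mathcal G(-\eta)=2\operatorname{arcsinh}\sqrt\eta\le2\sqrt\eta$. For a root $z_0$ of $p$, the function $\ln\bigl|z-|z_0|\bigr|-\mathcal G(z)$ is subharmonic and bounded above on the domain. By the maximum principle~\cite{Ran}, for $|z|\le\eta$,
\[
\ln|z-z_0|\le\ln(\eta+|z_0|)\le\int_0^1\omega\ln\bigl|x-|z_0|\bigr|+2\sqrt\eta\le\int_0^1\omega\ln|x-z_0|+2\sqrt\eta.
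\]
Sum over the roots. The three integral bounds follow from $\omega\le C\sqrt\eta/((x+\eta)\sqrt x)$ on $(0,1/2]$ and $\omega\le C\sqrt{\eta/(1-x)}$ on $[1/2,1)$. For the third, note that $\eta\omega\le C\sqrt{\eta/x}$ on $(0,1/2]$ and that $\int_0^\eta(\eta x)^{-1/2}\ln(\eta/x)\,dx=4$.
\end{proof}

\section{A stopped chain rule}

\begin{lemma}\label{lem:chain}
Let $\mathsf P,\mathsf Q$ be two laws of a finite random sequence. Let $k_t$ be the divergence $\KL(\mathsf P_t\|\mathsf Q_t)$ between their conditional laws for term $t$, viewed as a function of the earlier terms. If $\mathsf P(\sum_tk_t>\delta)\le\gamma$, then the total variation distance between $\mathsf P$ and $\mathsf Q$ is at most $\gamma+\sqrt{2\delta}$.
\end{lemma}
\begin{proof}
Let $\mathsf Q'$ draw term $t$ from $\mathsf Q_t$ if $k_1+\dots+k_t\le\delta$, and from $\mathsf P_t$ otherwise. The chain rule gives $\KL(\mathsf P\|\mathsf Q')\le\delta$. By Pinsker's inequality, $\mathsf P$ and $\mathsf Q'$ are at distance at most $\sqrt{\delta/2}$. The laws $\mathsf Q'$ and $\mathsf Q$ agree on the event $\{\sum_tk_t\le\delta\}$, whose complement has $\mathsf Q'$-probability at most $\gamma+\sqrt{\delta/2}$.
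\end{proof}

\end{document}
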